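# A recursive dual representation of power divergences: robust and efficient estimation without smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum divergence estimation in continuous models usually requires a kernel estimator or a supremum over the model. We show that, for the Hellinger divergence, both can be replaced by one pass over the data. A measure on the parameter space, started from a prior, is moved at each observation a fraction $\lambda\in(0,1)$ of the way towards its fractional posterior, and its barycentre is plugged into the dual representation of the divergence. For any dominated model and any law of the observations, dependent or not, we prove an oracle inequality which measures misspecification in Hellinger distance and complexity through the prior alone. For the time average of the recursion, it holds for all power divergences of order in $(0,1)$, and its leading term is optimal up to the factor $1/(1-\lambda)$. In the Hellinger case we obtain a point estimator which satisfies a similar inequality. Its asymptotic breakdown point is at least $(1-\lambda)^2/2$ in continuously parametrized models whose distant members are nearly singular. It is asymptotically efficient for i.i.d. data from the model, assuming only differentiability in quadratic mean with nonsingular information, a well separated true value, and a prior density which is continuous and positive there.

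## Introduction

Beran (1977) showed that an estimator can be as efficient as maximum likelihood under the model and still be stable when the model is slightly wrong. His estimator minimizes the Hellinger distance between the model and a kernel estimator. The same construction applies to other $\varphi$-divergences $D_\varphi(q,p)=\int\varphi(q/p)\,p\,d\mu$, in particular to the power divergences generated by
$$\varphi_\gamma(x)=\frac{x^\gamma-\gamma x+\gamma-1}{\gamma(\gamma-1)} .$$
Smoothing is the weak point of this approach. It requires a window and conditions on the tails, and it creates a bias in several dimensions (Tamura and Boos, 1986). Basu and Lindsay (1994) also smooth the model, but with a fixed window they need a special kernel to keep full efficiency.

The dual representation of Liese and Vajda (2006) and Broniatowski and Keziou (2006) replaces smoothing by a supremum over the model. Al Mohamad (2015) argued, and observed in simulations, that the resulting estimator behaves like maximum likelihood under contamination. He proposed two repairs. The first puts a kernel estimator in the dual formula, which removes the supremum but brings back the window and the curse of dimensionality. The second uses a mixture, which keeps the double optimization and needs a model for the outliers. This leaves open whether one can remove both the smoothing and the supremum, and obtain an estimator which is efficient and robust to arbitrary contamination.

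The strongest general robustness results come from another line of work, based on tests between pairs of members of the model. It runs from Le Cam (1973) and Birgé (1983) to the $\rho$-estimators of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018), and to the robust posteriors of Baraud and Birgé (2020) and Baraud (2024). See also Compton and Li (2026) for minimum distance estimators in Hellinger loss. For independent observations, $\rho$-estimators bound the squared Hellinger error by a large multiple of the squared distance to the model, plus a complexity term. The multiple is 150 in Baraud and Chen (2020). Baraud (2024) expresses the complexity through the prior alone, but still compares all pairs. Efficiency results for such methods use pointwise regularity of the densities (Sart, 2016; Baraud, Birgé and Sart, 2017). Efficiency can also be restored by a separate scoring step, as in Beran (1981).

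We answer the question for the Hellinger divergence, without any tests. The function plugged into the dual formula is a barycentre of the model, whose weights are updated by a damped form of Bayes' rule. The main inequality is simplest for a countable model with prior $\pi$ and i.i.d. data from an arbitrary law $P$. Let $\rho$ be the Hellinger affinity, $h^2=1-\rho$, and let $\bar G_n$ be the time average of the weights. With probability at least $1-e^{-t}$, for all $n$ and $\theta$,
$$\int h^2(P_\alpha,P_\theta)\,\bar G_n(d\alpha)\le\frac{1-\rho^2(P,P_\theta)}{1-\lambda}+\frac{2\log(1/\pi\{\theta\})+t}{\lambda n}.$$
No procedure can improve the term $1-\rho^2$ uniformly over models. The general version allows any dominated model and any dependence between observations. Using the second half of the dual formula, we then obtain a point estimator which is robust in the same sense. For every fixed $\lambda$, it is fully efficient under differentiability in quadratic mean, nonsingular information, separation of the true value and a mild condition on the prior.

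The ingredients have precedents. With the ordinary likelihood, the damped update is the recursion of Smith and Makov (1978) and Newton (2002) for mixing distributions. It is also the Soft-Bayes algorithm of Orseau, Lattimore and Legg (2017), who bound its logarithmic regret. Fractional posteriors are known to need only prior mass (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya, Pati and Yang, 2019). Their bounds involve the Kullback–Leibler divergence, however, and one outlier can ruin them. Time averaging goes back to Barron (1987). Mixing two densities to bound a likelihood ratio is a device of Birgé and Massart (1993). Hooker and Vidyashankar (2014) build posteriors from kernel-based disparities. To our knowledge, the inequalities, the estimator and the efficiency theorem below are new.

Section 1 derives the estimator from the dual representation. Section 2 proves the oracle inequalities and the breakdown bound. Section 3 proves efficiency. Section 4 lists the advantages and limitations of the method.

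## 1 The dual representation with a recursive plug-in

### 1.1 Notation

The model consists of densities $p_\theta$, $\theta\in\Theta$, with respect to a $\sigma$-finite measure $\mu$ on a standard Borel space. We suppose that $p_\theta(x)$ is finite and jointly measurable. We fix a probability measure $\pi$ on $\Theta$. The observations $X_1,X_2,\dots$ have an arbitrary joint law, and $P_i$ is the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. It need not have a density.

We write $\rho(P,Q)=\int\sqrt{dP\,dQ}$ and $h^2=1-\rho$, and a parameter $\theta$ used as an argument stands for $P_\theta$. For $\gamma\in(0,1)$, put
$$d_\gamma(\alpha,\theta)=1-\int p_\alpha^\gamma p_\theta^{1-\gamma}d\mu .$$
This is $\gamma(1-\gamma)$ times the power divergence, and $d_{1/2}=h^2$.

A probability measure on $\Theta$ used as an argument of $\rho$, $h^2$ or $d_\gamma$ indicates an average. For example, $h^2(G,\nu)=\iint h^2(\alpha,\theta)\,G(d\alpha)\nu(d\theta)$. By Minkowski's inequality, the square root $h(G,\nu)$ still satisfies the triangle inequality.

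Finally, $K(\nu,\pi)$ is the Kullback–Leibler divergence. We use the variational inequality
$$\int f\,d\nu\le K(\nu,\pi)+\log\int e^f d\pi. \tag{1}$$

### 1.2 What can replace the kernel estimator?

This subsection is only a motivation. Let $\varphi^\#(x)=x\varphi'(x)-\varphi(x)$. Under the usual integrability conditions, every positive function $g$ gives
$$D_\varphi(P_\theta,P)\ge\int\varphi'\Big(\frac{p_\theta}{g}\Big)p_\theta\,d\mu-\int\varphi^\#\Big(\frac{p_\theta}{g}\Big)dP, \tag{2}$$
with equality when $g$ is the density of $P$. Al Mohamad (2015) therefore takes for $g$ a kernel estimator of this density.

We ask less of $g$. Given weights $G$ on $\Theta$, let $g$ be the barycentre of the model, that is, the function which minimizes $\int D_\varphi(p_\alpha,g)\,G(d\alpha)$. It solves
$$\int\varphi^\#\Big(\frac{p_\alpha(x)}{g(x)}\Big)G(d\alpha)=0\qquad\text{for every }x .$$
Hence multiplying $G$ by $1+c\,\varphi^\#(p_\alpha/g)(x)$ preserves its total mass, whatever $x$ is. Since the total mass stays equal to one, no part of the model can keep gaining weight. So, on average over time, no part of the model outperforms the barycentre on the empirical term of (2). This property turns out to be sufficient, and $g$ need not converge to the true density.

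For power divergences, $\varphi_\gamma^\#(x)=(x^\gamma-1)/\gamma$ and $g^\gamma=\int p_\alpha^\gamma\,G(d\alpha)$.

### 1.3 The new estimator

Fix $\gamma,\lambda\in(0,1)$. Start from $G_0=\pi$ and define
$$\xi_i=\int p_\alpha^\gamma\,G_{i-1}(d\alpha),\qquad G_i(d\theta)=\Big(1-\lambda+\lambda\frac{p_\theta^\gamma(X_i)}{\xi_i(X_i)}\Big)G_{i-1}(d\theta),\qquad\bar G_n=\frac1n\sum_{i=1}^nG_{i-1}. \tag{3}$$
The ratio is taken to be 1 where $\xi_i$ is zero or infinite. Each $G_i$ is a probability measure equivalent to $\pi$.

The measure $G_n$ accounts for the empirical term of (2). For $\gamma=1/2$ we also bring in the integral term. Put $\beta=\lambda(1-\lambda)$ and
$$\Pi_n(d\theta)\propto\exp\{-\beta n\,h^2(\theta,\bar G_n)\}\,G_n(d\theta). \tag{4}$$
With $g_i=\xi_i^2$, the function $\lambda^{-1}\log(d\Pi_n/d\pi)$ equals, up to a constant,
$$\sum_{i=1}^n\Big[(1-\lambda)\int\sqrt{p_\theta g_i}\,d\mu+\frac1\lambda\log\Big(1+\lambda\big(\sqrt{p_\theta/g_i}\,(X_i)-1\big)\Big)\Big].$$
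As $\lambda\to0$ with the $g_i$ fixed, this becomes the criterion maximized by Al Mohamad's Hellinger estimator, with $g_i$ in place of the kernel estimator.

Our estimator $\hat\theta_n$ minimizes $h^2(\theta,\Pi_n)$. To cover the case where the minimum is not attained, we allow any measurable choice such that
$$h^2(\hat\theta_n,\Pi_n)\le\min\Big\{\inf_\theta h^2(\theta,\Pi_n)+n^{-2},\ h^2(\bar G_n,\Pi_n)\Big\}. \tag{5}$$

**Remark 1.** Consider the Gaussian location model with a Gaussian prior. For $\lambda=1$, $G_i$ is the fractional posterior, and letting $X_1\to\infty$ sends every $G_i$, $i\ge1$, to infinity. For $\lambda<1$, letting $X_n\to\infty$ still sends a mass $\lambda$ of $G_n$ to infinity. Thus robustness requires damping, and it is a property of $\bar G_n$ and $\Pi_n$ and not of $G_n$.

## 2 Robustness of the new estimator

For $t>0$ and a probability measure $\nu$ on $\Theta$ with $K(\nu,\pi)<\infty$, put
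$$\rho_n(\nu)=\frac1n\sum_{i=1}^n\rho(P_i,\nu),\qquad\eta_n(\nu)=\frac{2K(\nu,\pi)+t}{\lambda n}.$$
A typical $\nu$ is $\pi$ conditioned on a Hellinger ball $B$, for which $K(\nu,\pi)=\log(1/\pi(B))$.

### 2.1 General result for power divergences

**Theorem 2.** *Let $\gamma,\lambda\in(0,1)$ and $t>0$. There is an event $\Omega_t$ of probability at least $1-e^{-t}$ on which, for all $n\ge1$ and all $\nu$ with $K(\nu,\pi)<\infty$,*
$$d_\gamma(\bar G_n,\nu)\le\frac{1-\rho_n(\nu)^2}{1-\lambda}+\eta_n(\nu). \tag{6}$$
*More precisely, with $x=(1-\lambda)d_\gamma(\bar G_n,\nu)$,*
$$\frac{K(\nu,G_n)}{\lambda n}\le\eta_n(\nu)+\frac1{1-\lambda}\Big(1-\frac{\rho_n(\nu)^2}{1-x}\Big). \tag{7}$$

**Proof.** Let $u_{i,\theta}=p_\theta^\gamma/\xi_i$, with the convention of (3), and put
$$e_{i,\theta}=1-\lambda+\lambda u_{i,\theta},\qquad A_i(\theta)=\int\frac{u_{i,\theta}-1}{e_{i,\theta}}\,dP_i .$$
The integrand is bounded, and $\int e_{i,\theta}^{-1}dP_i=1-\lambda A_i(\theta)\le e^{-\lambda A_i(\theta)}$. Therefore
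$$M_n=\int\prod_{i=1}^n\frac{\exp\{\lambda A_i(\theta)\}}{e_{i,\theta}(X_i)}\,\pi(d\theta)$$
is a nonnegative supermartingale with $M_0=1$. By Ville's maximal inequality, $\Omega_t=\{\sup_nM_n\le e^t\}$ has probability at least $1-e^{-t}$.

The product $\prod_ie_{i,\theta}(X_i)$ is $dG_n/d\pi$. Its logarithm is bounded below and has $\nu$-integral $K(\nu,\pi)-K(\nu,G_n)$. So (1) gives, on $\Omega_t$,
$$\frac1n\sum_{i=1}^n\int A_i\,d\nu\le\eta_n(\nu)-\frac{K(\nu,G_n)}{\lambda n}. \tag{8}$$

We now bound $A_i$ from below. The function $\xi_i$ is finite $\mu$-almost everywhere, by Jensen's inequality. Since $G_{i-1}$ is equivalent to $\pi$, the set $\{\xi_i=0\}$ equals $\{\int p_\alpha\,d\pi=0\}$. By Fubini's theorem, this set is $P_\theta$-null for all $\theta$ outside a fixed $\pi$-null set. We may ignore the latter because $\nu\ll\pi$.

Let $f_i$ be the density of the absolutely continuous part of $P_i$, and let $\zeta_{i,\theta}=(1-\lambda)\xi_i+\lambda p_\theta^\gamma$. Since $u_{i,\theta}-e_{i,\theta}=(1-\lambda)(u_{i,\theta}-1)$,
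$$1+(1-\lambda)A_i(\theta)=\int\frac{u_{i,\theta}}{e_{i,\theta}}\,dP_i\ge\int_{p_\theta>0}\frac{f_i\,p_\theta^\gamma}{\zeta_{i,\theta}}\,d\mu. \tag{9}$$
By the Cauchy–Schwarz inequality, the right side is at least
$$\frac{\rho(P_i,\theta)^2}{\int p_\theta^{1-\gamma}\zeta_{i,\theta}\,d\mu}=\frac{\rho(P_i,\theta)^2}{1-(1-\lambda)d_\gamma(G_{i-1},\theta)} .$$
Average over $i$ and $\nu$, and use the convexity of $(r,b)\mapsto r^2/b$. The left side of (8) is then at least $(\rho_n(\nu)^2/(1-x)-1)/(1-\lambda)$, which proves (7).

Since $K(\nu,G_n)\ge0$, (7) gives
$$1-x\ge\frac{\rho_n(\nu)^2}{1+(1-\lambda)\eta_n(\nu)}\ge\rho_n(\nu)^2-(1-\lambda)\eta_n(\nu).$$
This is (6). ∎

**Remark 3.** The term $1-\rho^2$ in (6) is optimal at every value $r\in(0,1)$ of the affinity. Let $P$ be uniform on $[0,1]^N$, and let $p_j(x)=r^{-2}\mathbf 1\{x_j\le r^2\}$ for $j=1,\dots,N$. Then $\rho(P,j)=r$ for all $j$, and $d_\gamma(k,j)=1-r^2$ for $k\ne j$. Any probability measure $G$ on this model has $G\{j\}\le1/N$ for some $j$. For this $j$,
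$$d_\gamma(G,j)\ge(1-1/N)(1-r^2).$$
So even a procedure which knows $P$ cannot satisfy (6) in all finite models with a constant below one in place of $1/(1-\lambda)$.

### 2.2 Case of the Hellinger divergence

From now on $\gamma=1/2$.

**Theorem 4.** *On $\Omega_t$, for all $n\ge1$ and all $\nu$ with $K(\nu,\pi)<\infty$,*
$$\frac1n\sum_{i=1}^nh^2(P_i,G_{i-1})\le\frac{3-\lambda}{1-\lambda}\cdot\frac1n\sum_{i=1}^nh^2(P_i,\nu)+\eta_n(\nu), \tag{10}$$
$$\frac1n\sum_{i=1}^nh^2(P_i,\hat\theta_n)\le\frac{28}{(1-\lambda)^2}\cdot\frac1n\sum_{i=1}^nh^2(P_i,\nu)+\frac{14\,\eta_n(\nu)}{1-\lambda}. \tag{11}$$
*For i.i.d. data from $P$, the left sides are $h^2(P,\bar G_n)$ and $h^2(P,\hat\theta_n)$.*

**Proof.** Where $p_\theta>0$, the inequality of arithmetic and geometric means gives
$$\frac{f_i\sqrt{p_\theta}}{\zeta_{i,\theta}}+\sqrt{f_i}\,\zeta_{i,\theta}+p_\theta\ge3\sqrt{f_ip_\theta}.$$
Integrating and using (9), we get
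$$(1-\lambda)A_i(\theta)\ge(1-\lambda)h^2(P_i,G_{i-1})-(3-\lambda)h^2(P_i,\theta).$$
Now (10) follows from (8).

For (11), define $z$ by $e^{-\beta nz}=\int\exp\{-\beta nh^2(\theta,\bar G_n)\}\,G_n(d\theta)$. Then
$$\log\frac{d\Pi_n}{dG_n}(\theta)=\beta n\big(z-h^2(\theta,\bar G_n)\big).$$
This formula and $K(\Pi_n,G_n)\ge0$ give
$$h^2(\Pi_n,\bar G_n)\le z,\qquad\Pi_n\{\theta:h^2(\theta,\bar G_n)>z+c\}\le e^{-\beta nc}\quad(c>0). \tag{12}$$
By (1), applied with $G_n$ in place of $\pi$,
$$(1-\lambda)z\le x+\frac{K(\nu,G_n)}{\lambda n}, \tag{13}$$
where $x$ is as in Theorem 2.

Put $B=2(1-\rho_n(\nu))/(1-\lambda)+\eta_n(\nu)$. Since $\rho_n(\nu)^2/(1-x)\ge2\rho_n(\nu)-(1-x)$, inequalities (7) and (13) yield $(1-\lambda)z\le B$. Also $h^2(\bar G_n,\nu)\le B$ by (6). Using (5) and (12),
$$h(\hat\theta_n,\nu)\le h(\hat\theta_n,\Pi_n)+h(\Pi_n,\bar G_n)+h(\bar G_n,\nu)\le3\sqrt{B/(1-\lambda)}. \tag{14}$$
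Finally, $n^{-1}\sum_ih^2(P_i,\nu)=1-\rho_n(\nu)\le B/2$. By Minkowski's inequality, the left side of (11) is at most $(3+2^{-1/2})^2B/(1-\lambda)\le14B/(1-\lambda)$. ∎

**Example 5.** Let the model consist of $N$ densities with the uniform prior, and let the data be i.i.d. from any $P$. Then $\bar G_n$ is computed in $O(nN)$ operations and density evaluations, and on $\Omega_t$
$$h^2(P,\bar G_n)\le\frac{3-\lambda}{1-\lambda}\min_\theta h^2(P,\theta)+\frac{2\log N+t}{\lambda n}.$$
Taking for the model a Hellinger net of a nonparametric class gives the usual metric entropy bound, with no condition on likelihood ratios.

**Example 6.** Let $P_\theta=\mathcal N(\theta,I_d)$ and $\pi=\mathcal N(0,\sigma^2I_d)$, with $n\sigma^2\ge1$. Suppose that $P_i\ge(1-\varepsilon)P_{\theta_0}$ for all $i$. Here $h^2(\alpha,\theta)=1-e^{-|\alpha-\theta|^2/8}$. For $\nu=\mathcal N(\theta_0,I_d/n)$ we have
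$$h^2(\nu,\theta_0)\le\frac d{8n},\qquad1-\rho_n(\nu)\le\varepsilon+\frac d{8n},\qquad2K(\nu,\pi)\le d\log(n\sigma^2)+\frac{|\theta_0|^2}{\sigma^2}.$$
By (14), on $\Omega_t$,
$$\min\{|\hat\theta_n-\theta_0|^2,1\}\le C_\lambda\Big(\varepsilon+\frac{d\log(en\sigma^2)+|\theta_0|^2/\sigma^2+t}{n}\Big),$$
where $C_\lambda$ depends only on $\lambda$. The dimension enters linearly and does not multiply $\varepsilon$.

### 2.3 Breakdown

The constant in (11) makes it informative only for a small proportion of outliers. The exact form of (7) lets us go almost up to one half.

**Theorem 7.** *Let $\Theta$ be an open subset of $\mathbb R^d$. Assume that:*

1. *$\theta_0$ is in the support of $\pi$, and $h(\theta,\theta_0)\to0$ as $\theta\to\theta_0$;*
2. *for every compact $C\subset\Theta$ and $c>0$, the set $\{\theta:\rho(\theta,\alpha)\ge c\text{ for some }\alpha\in C\}$ is contained in a compact subset of $\Theta$;*
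3. *$P_i=(1-\varepsilon)P_{\theta_0}+\varepsilon Q_i$ with $\varepsilon<(1-\lambda)^2/2$, where the laws $Q_i$ are arbitrary and may depend on the past and on $n$.*

*Then there are a compact $C^*\subset\Theta$ and an integer $n_0$, both independent of the $Q_i$, such that $\mathbb P(\hat\theta_n\in C^*)\ge1-e^{-\sqrt n}$ for $n\ge n_0$.*

**Proof.** Let $\nu$ be $\pi$ conditioned on a compact neighbourhood of $\theta_0$, chosen so small that
$$\varepsilon_1:=1-(1-\varepsilon)\rho(\theta_0,\nu)^2<(1-\lambda)^2/2.$$
Then $\rho_n(\nu)^2\ge1-\varepsilon_1$. We work on $\Omega_t$ with $t=\sqrt n$, so that $\eta=\eta_n(\nu)\to0$. By (6), $x\le\varepsilon_1+\eta$. By (7) and (13),
$$(1-\lambda)\big(z+h^2(\bar G_n,\nu)\big)\le2x+\eta+\frac{\varepsilon_1-x}{(1-\lambda)(1-x)}\le\frac{2\varepsilon_1}{1-\lambda}+3\eta .$$
For the last inequality, use $1-x\ge1/2$ when $x\le\varepsilon_1$, and drop the fraction otherwise. Hence there is a fixed $c>0$ such that $z+h^2(\bar G_n,\nu)\le1-2c$ for large $n$.

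If $h^2(\theta,\bar G_n)\le z+c$, then $\rho(\theta,\bar G_n)+\rho(\nu,\bar G_n)\ge1+c$. So some $\alpha$ satisfies both $\rho(\theta,\alpha)\ge c$ and $\rho(\nu,\alpha)\ge c$. Applying assumption 2 twice, we find that $\theta$ lies in a fixed compact set $C$. By (12), $\Pi_n(\Theta\setminus C)\le c$ for large $n$.

By (5) and (12), $\rho(\hat\theta_n,\Pi_n)\ge1-z\ge2c$. Thus $\rho(\hat\theta_n,\alpha)\ge c$ for some $\alpha\in C$, and assumption 2 gives the result. ∎

## 3 Asymptotic efficiency

We now show that the same estimator loses nothing to first order under the model. The assumptions involve neither the pointwise behaviour of the densities nor the structure of the sample space.

**Theorem 8.** *Let $\Theta\subset\mathbb R^d$, let $\lambda\in(0,1)$ be fixed, and let the data be i.i.d. from $P_{\theta_0}$, with $\theta_0$ interior to $\Theta$. Assume that:*

1. *$\sqrt{p_\theta}=\sqrt{p_{\theta_0}}\,\big(1+\frac12(\theta-\theta_0)^{\top}s\big)+o(|\theta-\theta_0|)$ in $L^2(\mu)$, and $I=\int ss^\top dP_{\theta_0}$ is finite and nonsingular;*
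2. *$\inf_{|\theta-\theta_0|\ge\delta}h(\theta,\theta_0)>0$ for every $\delta>0$;*
3. *near $\theta_0$, $\pi$ has a Lebesgue density which is continuous and positive at $\theta_0$.*

*Put $Z_n=n^{-1/2}\sum_{i\le n}s(X_i)$. Then*
$$\sqrt n(\hat\theta_n-\theta_0)=I^{-1}Z_n+o_P(1),$$
*so that $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to $\mathcal N(0,I^{-1})$. Moreover, the total variation distance between the law of $\sqrt n(\theta-\theta_0)$ under $\Pi_n$ and $\mathcal N(I^{-1}Z_n,2I^{-1}/\lambda)$ tends to zero in probability.*

The proof rests on two facts. The errors of the earlier barycentres shift $G_n$, and the integral term in (4) cancels this shift to first order. The shift also points against the accumulated error. This produces a telescoping sum, which removes the logarithm left by Theorem 4.

**Proof.** Take $\theta_0=0$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Constants may depend on the model, $\pi$ and $\lambda$. Put
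$$a=\sqrt{p_0},\qquad b_\theta=\sqrt{p_\theta}-a,\qquad h_\theta=h(\theta,0).$$
Then $\|b_\theta\|^2=2h_\theta^2$ and $\langle a,b_\theta\rangle=-h_\theta^2$. Assumptions 1 and 2 give $\int s\,dP_0=0$ and
$$h_\theta^2=\tfrac18\theta^\top I\theta+o(|\theta|^2),\qquad c\min(|\theta|,1)\le h_\theta\le C|\theta|. \tag{15}$$
The error of the $i$-th barycentre is $y_i=\xi_i-a=\int b_\theta\,dG_{i-1}$. Put
$$v_i=\|y_i\|,\qquad T_k=\sum_{i\le k}y_i,\qquad V_k=\sum_{i\le k}v_i,\qquad S_k=\sum_{i\le k}v_i^2,\qquad H_k=\int h_\theta^2\,dG_k .$$
We have $v_{k+1}^2\le2H_k\le2$.

Fix $r_0>0$ so small that the prior density is bounded above and below on $\{|\theta|\le r_0\}$. Apply (10) with $\pi$ conditioned on $\{|\theta|\le r_0k^{-1/2}\}$. It gives $S_k\le C(1+\log k+t)$ with probability at least $1-e^{-t}$. Hence
$$\mathbb ES_k^2\le C(1+\log k)^2. \tag{16}$$

*Step 1: the form of $G_k$ and $\Pi_n$.* On $\{a>0\}$ put
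$$U_\theta=\frac{b_\theta}a,\qquad w_i=\frac{\lambda a}{\lambda a+(1-\lambda)\xi_i},$$
and put $w_i=0$ elsewhere. Then $0\le w_i\le1$ and, almost everywhere,
$$(\lambda-w_i)a=(1-\lambda)w_iy_i. \tag{17}$$
The set $\{\xi_i=0\}$ is $P_\theta$-null for values of $\theta$ arbitrarily close to 0, so it is $P_0$-null. Therefore, almost surely,
$$G_k(d\theta)\propto e^{L_k(\theta)}\pi(d\theta),\qquad L_k(\theta)=\sum_{i\le k}\log\big(1+(w_iU_\theta)(X_i)\big).$$
Let $D_k(\theta)=\sum_{i\le k}\int w_iU_\theta\,dP_0$. The function $w_i$ depends only on the past, and $\int U_\theta^2dP_0\le2h_\theta^2$. Successive conditioning and $1+x\le e^x$ give
$$\mathbb E\,e^{L_k(\theta)-D_k(\theta)}\le1,\qquad\mathbb E\,e^{2(L_k(\theta)-D_k(\theta))}\le e^{2kh_\theta^2}. \tag{18}$$
By (17), $\int w_iU_\theta\,dP_0=-\lambda h_\theta^2-(1-\lambda)\langle w_iy_i,b_\theta\rangle$. Consequently
$$|D_k(\theta)|\le kh_\theta^2+\sqrt2\,h_\theta V_k \tag{19}$$
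and
$$D_k(\theta)=-\lambda kh_\theta^2-\beta\langle T_k,b_\theta\rangle+R_k(\theta),\qquad R_k(\theta)=(1-\lambda)\sum_{i\le k}\langle y_i,(\lambda-w_i)b_\theta\rangle. \tag{20}$$
Up to a term free of $\theta$, $-nh^2(\theta,\bar G_n)$ equals $\langle b_\theta,na+T_n\rangle=-nh_\theta^2+\langle T_n,b_\theta\rangle$. Thus the term in $T_n$ cancels in (4), and
$$\Pi_n(d\theta)\propto e^{\Lambda_n(\theta)}\pi(d\theta),\qquad\Lambda_n=(L_n-D_n)-(\lambda+\beta)nh_\theta^2+R_n. \tag{21}$$

*Step 2: the remainder.* Fix $\epsilon>0$. By assumption 1 and (15), there are $M,\delta>0$ such that
$$\big\|b_\theta-\tfrac12\theta^\top s\,\mathbf 1\{|s|\le M\}\,a\big\|\le\epsilon h_\theta\qquad\text{when }h_\theta\le\delta.$$
We have $|\lambda-w_i|\le1$, and $\|(\lambda-w_i)a\|\le v_i$ by (17). It follows that
$$\|(\lambda-w_i)b_\theta\|\le(\epsilon+C_\epsilon v_i)h_\theta\qquad\text{when }h_\theta\le\delta. \tag{22}$$
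When $h_\theta>\delta$, we use instead
$$v_i\|b_\theta\|\le\epsilon h_\theta^2+\frac{v_i^2}{2\epsilon}\le\epsilon h_\theta^2+\frac{h_\theta v_i^2}{2\epsilon\delta}.$$
In both cases $|R_k(\theta)|\le\epsilon kh_\theta^2+\epsilon h_\theta V_k+C_\epsilon h_\theta S_k$. Hence, for all $\theta$ and $k$,
$$|R_k(\theta)|\le3\epsilon kh_\theta^2+\epsilon\frac{V_k^2}k+C_\epsilon\frac{S_k^2}k. \tag{23}$$

*Step 3: the normalizing constant.* We claim that
$$k^{d/2}\int e^{L_k}d\pi\ge\exp\{-W_k-CV_k/\sqrt k\},\qquad\text{with }W_k\ge0\text{ and }\sup_k\mathbb EW_k<\infty. \tag{24}$$
We use shrinking balls, as in Ibragimov and Has'minskii (1981). Call $\theta$ good if
$$\sum_{i\le k}U_\theta(X_i)^2\le\tfrac14\qquad\text{and}\qquad\Big|\sum_{i\le k}(w_iU_\theta)(X_i)-D_k(\theta)\Big|\le1.$$
By the Markov and Chebyshev inequalities, $\theta$ fails to be good with probability at most $10kh_\theta^2$. For good $\theta$ we have $L_k\ge D_k-2$, because $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

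Let $0<r\le r_0$. The ball $\{|\theta|\le rk^{-1/2}\}$ has prior mass at least $cr^dk^{-d/2}$. On this ball $D_k\ge-C-CV_k/\sqrt k$ by (19). By Fubini's theorem and Markov's inequality, the good points carry at least half of its mass, except with probability $Cr^2$.

So the smallest $W_k\ge0$ which satisfies the inequality in (24) obeys
$$\mathbb P\big(W_k>C+d\log(1/r)\big)\le Cr^2\qquad\text{for all }r\le r_0.$$
This proves the claim.

*Step 4: $\mathbb EV_n^2\le Cn$.* Put
$$Y_k=k^{d/2}\int\exp\{L_k-D_k-\lambda kh_\theta^2/2\}\,d\pi.$$
By (18), (15) and assumption 3, $\mathbb EY_k\le C$. Jensen's inequality and (24) give
$$\int\big(-D_k-\tfrac\lambda2kh_\theta^2\big)dG_k\le\log\int e^{-D_k-\lambda kh_\theta^2/2}dG_k\le\log Y_k+W_k+CV_k/\sqrt k .$$
By (20), the left side equals $\frac\lambda2kH_k+\beta\langle T_k,y_{k+1}\rangle-\int R_k\,dG_k$.

Let $\epsilon\le\lambda/12$. Use (23), (16) and $CV_k/\sqrt k\le\epsilon V_k^2/k+C_\epsilon$, and take expectations:
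$$\frac\lambda4k\,\mathbb EH_k+\beta\,\mathbb E\langle T_k,y_{k+1}\rangle\le2\epsilon\frac{\mathbb EV_k^2}k+C_\epsilon.$$
The inner products telescope:
$$2\sum_{k\le n}\langle T_k,y_{k+1}\rangle=\|T_{n+1}\|^2-S_{n+1}\ge-2(n+1).$$
Therefore
$$\frac\lambda4\sum_{k\le n}k\,\mathbb EH_k\le2\epsilon\sum_{k\le n}\frac{\mathbb EV_k^2}k+C_\epsilon n. \tag{25}$$

Let $m_N=\max_{n\le N}n^{-1}\sum_{k\le n}k\,\mathbb EH_k$, which is finite. For real $0<x\le N$, the Cauchy–Schwarz inequality gives
$$\sum_{x/2<j\le x}\sqrt{\mathbb EH_j}\le\sqrt{2m_Nx}.$$
For $k\le N$, summing over $x=k,k/2,k/4,\dots$ yields $\sum_{j\le k}\sqrt{\mathbb EH_j}\le5\sqrt{m_Nk}$. By Minkowski's inequality,
$$\mathbb EV_k^2\le2\big(1+5\sqrt{m_Nk}\big)^2\le4+100\,m_Nk .$$
Inserting this in (25), we get $\frac\lambda4m_N\le200\,\epsilon\,m_N+C_\epsilon$. With $\epsilon=\lambda/1600$, this bounds $m_N$ uniformly in $N$. Hence $\mathbb EV_n^2\le Cn$.

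*Step 5: the limit of $\Pi_n$.* Fix $\tau\in\mathbb R^d$ and let $\theta=\tau/\sqrt n$. Since $\epsilon$ is arbitrary in (23), Step 4 and (16) give $R_n(\theta)=o_P(1)$.

Put $x_i=(w_iU_\theta)(X_i)$ and $x_i^0=\lambda\tau^\top s(X_i)/(2\sqrt n)$. By (22) and assumption 1,
$$\mathbb E\sum_{i\le n}(x_i-x_i^0)^2\le4h_\theta^2\big(n\epsilon^2+C_\epsilon^2\,\mathbb ES_n\big)+o(1).$$
By (16), and since $\epsilon$ is arbitrary, the left side tends to zero. It bounds the second moment of the martingale sum $\sum_i(x_i-x_i^0)-D_n(\theta)$, which is therefore $o_P(1)$. It also shows that $\max_i|x_i|=o_P(1)$ and $\sum_ix_i^2=\lambda^2\tau^\top I\tau/4+o_P(1)$, because the $x_i^0$ have these properties. Expanding the logarithm,
$$L_n(\theta)-D_n(\theta)=\tfrac\lambda2\tau^\top Z_n-\tfrac{\lambda^2}8\tau^\top I\tau+o_P(1).$$
Since $\lambda^2+\lambda+\beta=2\lambda$, (21) and (15) give
$$\Lambda_n(\tau/\sqrt n)=\Lambda_n^0(\tau)+o_P(1),\qquad\Lambda_n^0(\tau)=\tfrac\lambda2\big(\tau^\top Z_n-\tfrac12\tau^\top I\tau\big). \tag{26}$$
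Moreover, by (21), (23), (16) and Step 4, there is $J_n=O_P(1)$, free of $\theta$, such that
$$e^{\Lambda_n(\theta)}\le J_n\,e^{L_n(\theta)-D_n(\theta)}e^{-\lambda nh_\theta^2/2}\qquad\text{for all }\theta. \tag{27}$$

Consider a fixed ball $\{|\tau|\le r\}$. By (27) and the second bound in (18), $e^{\Lambda_n(\tau/\sqrt n)}-e^{\Lambda_n^0(\tau)}$ has $L^2(d\tau)$ norm $O_P(1)$ on this ball. By (26) and Fubini's theorem, the set where its absolute value exceeds a given positive number has Lebesgue measure $o_P(1)$. By the Cauchy–Schwarz inequality, its $L^1(d\tau)$ norm on the ball is $o_P(1)$.

Outside the ball, (27) and the first bound in (18) show that
$$n^{d/2}\int_{|\theta|>r/\sqrt n}(1+\sqrt n\,h_\theta)\,e^{\Lambda_n}\,d\pi$$
is at most $J_n$ times a variable whose expectation is at most
$$n^{d/2}\int_{|\theta|>r/\sqrt n}(1+\sqrt n\,h_\theta)\,e^{-\lambda nh_\theta^2/2}\,d\pi.$$
By (15), this tends to zero as $n\to\infty$ and then $r\to\infty$. The tails of $(1+|\tau|)e^{\Lambda_n^0}$ are also negligible, because $Z_n=O_P(1)$. Since $\int e^{\Lambda_n^0}d\tau$ is bounded below, assumption 3 now gives the convergence in total variation.

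On bounded sets, $\sqrt n\,b_{\tau/\sqrt n}\to\frac12(\tau^\top s)a$ in $L^2(\mu)$, uniformly in $\tau$. So the same estimates give
$$\sqrt n\int b_\theta\,\Pi_n(d\theta)=\tfrac12(I^{-1}Z_n)^\top s\,a+o_P(1)\qquad\text{in }L^2(\mu). \tag{28}$$

*Step 6: the estimator.* Let $\bar b=\int b_\theta\,d\Pi_n$. The difference $\|b_\theta-\bar b\|^2-2h^2(\theta,\Pi_n)$ does not depend on $\theta$. By (5), $\hat\theta_n$ therefore minimizes $\|b_\theta-\bar b\|^2$ up to $2n^{-2}$.

By (28), the point $\tilde\theta_n=I^{-1}Z_n/\sqrt n$ satisfies $\|b_{\tilde\theta_n}-\bar b\|=o_P(n^{-1/2})$. Hence $\|b_{\hat\theta_n}-b_{\tilde\theta_n}\|=o_P(n^{-1/2})$. By (15), $\hat\theta_n=O_P(n^{-1/2})$. Assumption 1 then gives $(\hat\theta_n-\tilde\theta_n)^\top I(\hat\theta_n-\tilde\theta_n)=o_P(1/n)$, which completes the proof. ∎

**Example 9.** The expansion in assumption 1 holds whenever $\sqrt{p_\theta(x)}$ is continuously differentiable in $\theta$ for every $x$ and the information matrix is finite and continuous (van der Vaart, 1998, Lemma 7.6). Assumption 2 then holds on any compact parameter set on which the model is identifiable. On such sets, and at interior points with nonsingular information, Theorem 8 covers the generalized Pareto laws with positive shape and the Weibull mixtures studied by Al Mohamad (2015). Their heavy tails and their poles at zero, which caused difficulties for the kernel methods, need no special treatment.

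**Remark 10.** In parametric models, Theorem 4 gives a complexity term of order $(\log n)/n$. The logarithm can be removed from (10) by restarting with localized priors, following an idea of Catoni (2007). Keep assumptions 1–3 of Theorem 8, but let the data be i.i.d. from any $P$.

Cut the sample into blocks of lengths $n_j=2^j$, and put $F_0=\pi$ and $\kappa=\lambda/24$. On block $j$, run (3) from the prior $\pi_j\propto e^{-\kappa n_jh^2(\theta,F_{j-1})}\pi$, and call the resulting average $F_j$. The triangle inequality gives
$$K(\nu,\pi_j)\le K(\nu,\pi)+\log\int e^{-\kappa n_jh^2(\theta,P)/2}d\pi+\kappa n_j\big(2h^2(P,\nu)+3h^2(P,F_{j-1})\big).$$
Let $\nu$ be $\pi$ conditioned on the ball of radius $r_0n_j^{-1/2}$ around $\theta_0$. By (15), the first two terms on the right sum to at most $C+\kappa n_jh^2(P,\theta_0)/2$. Integrating (10) in $t$, we obtain
$$\mathbb Eh^2(P,F_j)\le\tfrac14\mathbb Eh^2(P,F_{j-1})+C\big(h^2(P,\theta_0)+1/n_j\big).$$
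By induction, $\mathbb Eh^2(P,F_j)\le C'(h^2(P,\theta_0)+1/n_j)$, with $C'$ independent of $P$. We do not claim efficiency for this variant.

## 4 Advantages and disadvantages of the recursive estimator

The method has the following advantages.

- It uses no kernel, window, escort parameter or model for the contamination, and it contains no inner supremum. One definition serves for regular, non-regular and nonparametric dominated models.
- The oracle inequalities require no entropy bound and no independence, and they hold for all sample sizes simultaneously.
- Under the assumptions of Theorems 7 and 8, a smaller $\lambda$ raises the breakdown bound towards $1/2$ while the asymptotic variance stays optimal. The price is the factor $1/\lambda$ in the complexity term. In contrast, the class of minimum divergence estimators studied by Roy et al. (2026) has a trade-off between variance and breakdown point.
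- Each observation is read once. For $N$ candidate densities, the pass costs $O(nN)$ operations, and computing $\hat\theta_n$ then costs $O(N^2)$ given the affinities. A direct evaluation of the $\rho$-criterion costs $O(nN^2)$.

It also has limitations.

- It needs a prior and a value of $\lambda$, and in finite samples it depends on the order of the data.
- For a continuous parameter, the integrals over $\Theta$ must be approximated. We make no claim about the cost of this in high dimension, and we report no simulations.
- Outliers may depend on the past, but the results do not cover an adversary who sees future observations.
- Under contamination of level $\varepsilon$, the bounds give an error of order $\sqrt\varepsilon$ in Hellinger distance. Smaller errors are attainable in particular models. We also do not claim that $\hat\theta_n$ converges to the exact Hellinger projection when the model is wrong.
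- The optimal leading term is proved for $\bar G_n$, not for $\hat\theta_n$. Efficiency and the breakdown bound are proved only for $\gamma=1/2$.

## References

Al Mohamad, D. (2015). Towards a better understanding of the dual representation of phi divergences. arXiv:1506.02166.

Baraud, Y. (2024). From robust tests to Bayes-like posterior distributions. *Probab. Theory Related Fields* 188.

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46.

Baraud, Y. and Birgé, L. (2020). Robust Bayes-like estimation: rho-Bayes estimation. *Ann. Statist.* 48.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* 207.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

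Basu, A. and Lindsay, B. G. (1994). Minimum disparity estimation for continuous models: efficiency, distributions and robustness. *Ann. Inst. Statist. Math.* 46.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* 5.

Beran, R. (1981). Efficient robust estimates in parametric models. *Z. Wahrsch. Verw. Gebiete* 55.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.

Broniatowski, M. and Keziou, A. (2006). Minimization of $\varphi$-divergences on sets of signed measures. *Studia Sci. Math. Hungar.* 43.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

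Compton, S. and Li, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

Hooker, G. and Vidyashankar, A. N. (2014). Bayesian model robustness via disparities. *TEST* 23.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Trans. Inform. Theory* 52.

Newton, M. A. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A* 64.

Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *Algorithmic Learning Theory*.

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

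Sart, M. (2016). Robust estimation on a parametric model via testing. *Bernoulli* 22.

Smith, A. F. M. and Makov, U. E. (1978). A quasi-Bayes sequential procedure for mixtures. *J. Roy. Statist. Soc. B* 40.

Tamura, R. N. and Boos, D. D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance. *J. Amer. Statist. Assoc.* 81.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. Roy. Statist. Soc. B* 63.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.
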